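\documentclass[a4paper,11pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mc}{\mathbin{\bar{\otimes}}}
\newcommand{\md}{\mathbin{\bar{\oslash}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Short Proofs and Corrections for the Basic Properties of
Time-Domain Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-domain stochastic network calculus describes FIFO systems with
equal-length packets by bounds on arrival and departure times. Xie and
Jiang stated five basic properties of this calculus in six theorems.
This paper gives short, self-contained proofs of their delay, output
and concatenation theorems at full strength. One inequality, with a
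three-line proof, yields the delay bound, the output curve and a bound
on the backlog at the arrival of a given packet. The other three
theorems, on backlog at a given time, superposition and leftover
service, cannot be proved as stated: we refute them with one family of
examples. We prove the backlog bound and, for unbounded arrival curves,
a superposition bound under the original hypotheses with an extra
factor linear in the packet number. This order of growth is necessary.
The factor disappears if the hypotheses bound running maxima. The
leftover service theorem holds if the service guarantee is valid
conditionally on the packet's position in the aggregate, or if it
bounds a running maximum.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic network calculus turns probabilistic descriptions of traffic
and service into performance bounds \cite{Jiang06,JiangLiu}. Its
\emph{space-domain} models count the data that arrive or leave in a
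time interval. The \emph{time-domain} models of Xie and Jiang \cite{XJ}
instead measure the time that a run of packets takes. The main result
of \cite{XJ}, its Theorems 4--9, is that these models have five basic
properties: (P.1) delay and backlog guarantees, (P.2) output
characterization, (P.3) concatenation, (P.4) leftover service and (P.5)
superposition. A later paper \cite{XJX} develops four of them further.

In \cite{XJ}, delay, backlog and output each receive their own chain of
estimates on suprema. Superposition is obtained by converting every
flow to the space domain, applying a known result there and converting
back. This takes two inversion lemmas and a conversion theorem.

The ideas that shorten these proofs come from earlier work.
Deterministic max-plus performance bounds and concatenation are treated
in \cite{Chang,Liebeherr}. Reading delay, backlog and output from one
deconvolution is familiar in min-plus algebra \cite{LT}. Combining a
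sample-path argument with a union bound is standard
\cite{Jiang06,JiangLiu,BLP}. For deterministic affine curves, Jiang
\cite{Jiang18} proved superposition directly by a case analysis, and
Le~Boudec \cite{LB} observed that it is immediate once packets are
counted in a window. Counting also appears in the recent treatment of
time-sensitive networks in \cite{Jiang26}. Our superposition proof is
Le~Boudec's count, applied to general curves with random errors.

The objective of this paper is to prove as much of the main result of
\cite{XJ} as is true, directly from the definitions. The outcome is as
follows.
\begin{itemize}
\item The delay, output and concatenation theorems
\cite[Theorems 4, 6, 7]{XJ} are proved in full
(Theorems~\ref{th:delay}, \ref{th:output}, \ref{th:concat}). The first
two are special cases of one inequality, Lemma~\ref{lem:key}.
\item The backlog, superposition and leftover service theorems
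\cite[Theorems 5, 8, 9]{XJ} are false as stated
(Theorem~\ref{th:false}). Each applies a bound assumed for every fixed
packet number to a random packet number. For these three we therefore
prove corrected statements, not the original ones.
\item The backlog bound holds, under its original hypotheses, at the
arrival of each fixed packet. At all times it holds with a factor linear
in the number of arrivals, or with no factor if the hypotheses bound
running maxima (Theorem~\ref{th:backlog}). The same two alternatives
give superposition for unbounded curves (Theorem~\ref{th:super}).
Leftover service holds under a conditional or a running-maximum service
guarantee (Theorem~\ref{th:left}).
\end{itemize}
The failure is an instance of the classical inspection paradox
\cite{Feller}: a packet selected by the clock need not behave like a
packet selected by its number.

Sec.~\ref{sec:notation} fixes notation and Sec.~\ref{sec:models}
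recalls the models. Sec.~\ref{sec:properties} contains the proofs and
the counterexamples, and Sec.~\ref{sec:conclusion} concludes.

\section{Notation and Background}\label{sec:notation}

Packets have equal length, systems are lossless and FIFO, and queues
start empty. No independence is assumed unless it is mentioned.

\subsection{Notation}

Packet $n$ arrives at time $a(n)$ and departs at time $d(n)\ge a(n)$.
Both sequences are nondecreasing and tend to infinity. Packet $0$ is
virtual, with $a(0)=d(0)=0$. Packet numbers and their differences are
integers. Put
\begin{align*}
\cA(t)&=\max\{n:a(n)\le t\},\\
\cA^*(t)&=\max\{n:d(n)\le t\}.
\end{align*}
The delay of packet $n$ is $D(n)=d(n)-a(n)$, and the backlog at time
$t$ is $\cB(t)=\cA(t)-\cA^*(t)$.

The set $\cG$ of \emph{curves} consists of the nonnegative
nondecreasing functions. A \emph{bounding function} is nonnegative and
nonincreasing on $[0,\infty)$, and is taken to be $1$ at negative
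arguments. For a sequence $X$, write
$\bar X(n)=\max_{0\le m\le n}X(m)$.

The \emph{aggregate} of several flows lists their real packets in order
of arrival. Ties are broken in any way that preserves the order within
each flow. We identify the virtual packet of the aggregate with that of
flow $1$.

\subsection{Max-plus and Min-plus Algebra Basics}

We use the operations
\begin{align*}
f\mc g(n)&=\max_{0\le m\le n}\{f(m)+g(n-m)\},\\
f\md g(k)&=\inf_{r\ge0}\{f(k+r)-g(r)\},\\
f\oslash g(k)&=\sup_{r\ge0}\{f(k+r)-g(r)\}
\end{align*}
on sequences, and, for $x\ge0$,
\[
f\otimes g(x)=\inf_{0\le y\le x}\{f(y)+g(x-y)\}
\]
on bounding functions. The operation $\mc$ is associative and monotone,
and it commutes with adding a constant.

\subsection{Preliminaries}

The following form of the union bound is standard \cite{JiangLiu}.

\begin{lemma}\label{lem:union}
If $Z\le X_1+\dots+X_N$ and $P\{X_i>x\}\le f_i(x)$ for all $i$ and
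$x\ge0$, then $P\{Z>x\}\le f_1\otimes\dots\otimes f_N(x)$ for all
$x\ge0$.
\end{lemma}

\begin{proof}
For any splitting $x=\sum_i x_i$ with $x_i\ge0$, the event $Z>x$ forces
$X_i>x_i$ for some $i$. Add the probabilities and take the infimum over
splittings.
\end{proof}

\section{Time-Domain Models}\label{sec:models}

The definitions are those of \cite{XJ}. For $\lambda,\gamma\in\cG$,
they can be expressed through the two errors
\begin{align*}
U(n)&=a\mc\lambda(n)-a(n),\\
V(n)&=d(n)-a\mc\gamma(n).
\end{align*}
Each condition below is required for all $0\le m\le n$ and $x\ge0$, and
$h,j$ are bounding functions.

\subsection{Arrival Curves}

\begin{definition}
A flow has the deterministic arrival curve $\lambda$ if
$a(n)-a(m)\ge\lambda(n-m)$. It has the stochastic arrival curve
$\lambda$
\begin{itemize}
\item of inter-arrival-time (i.a.t) type, written
$a\sim_{it}\langle\lambda,h\rangle$, if
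\[P\{\lambda(n-m)-[a(n)-a(m)]>x\}\le h(x);\]
\item of virtual-system-delay (v.s.d) type, written
$a\sim_{vd}\langle\lambda,h\rangle$, if $P\{U(n)>x\}\le h(x)$;
\item of maximum-system-delay (m.s.d) type, written
$a\sim_{md}\langle\lambda,h\rangle$, if $P\{\bar U(n)>x\}\le h(x)$.
\end{itemize}
\end{definition}

\subsection{Service Curves}

\begin{definition}
A system $\cS$ provides the stochastic service curve $\gamma$
\begin{itemize}
\item of inter-departure-time (i.d) type, written
$\cS\sim_{id}\langle\gamma,j\rangle$, if $P\{V(n)>x\}\le j(x)$;
\item of constrained (c.s) type, written
$\cS\sim_{cs}\langle\gamma,j\rangle$, if $P\{\bar V(n)>x\}\le j(x)$.
\end{itemize}
\end{definition}

\subsection{A Flow with One Random Burst}

The v.s.d model allows a burst that is certain to occur, provided that
its packet numbers are uncertain. Let $\iota(n)=n$.

\textbf{Example 1.} Take a strictly positive bounding function $h$ and
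integers $L\ge2$ and $M\ge1/h(L)$. Let $K$ be uniform on
$\{0,\dots,M-1\}$, and let $T>KL$ be an integer that may depend on $K$.
Define
\[
d(n)=\begin{cases}n,&n\le KL,\\ T+n-KL-1,&n>KL.\end{cases}
\]
Let the \emph{burst} packets $KL+1,\dots,KL+L$ all arrive at time $T$,
and let $a(n)=d(n)$ for every other packet.

Then $d(n)=\max\{a(n),d(n-1)+1\}$ for $n\ge1$, so $d=a\mc\iota$. For
$\lambda=\iota$, the error $U=d-a$ is at most $L-1$ in the burst and is
zero elsewhere. A fixed $n$ belongs to the burst for at most one value
of $K$. Hence
\begin{equation}\label{eq:example}
P\{U(n)>x\}\le \tfrac1M\,\mathbf 1_{\{x<L\}}\le h(x)
\end{equation}
for $x\ge0$. Thus $a\sim_{vd}\langle\iota,h\rangle$, however large $L$
is.

\section{Basic Properties}\label{sec:properties}

\subsection{Service Guarantees}

Put $\mu=\lambda\md\gamma$. The next lemma compares the departure of
one packet with the arrival of the same or a later packet.

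\begin{lemma}\label{lem:key}
On every sample path, for $0\le m\le n$,
\begin{equation}\label{eq:key}
d(m)-a(n)+\mu(n-m)\le V(m)+U(n).
\end{equation}
\end{lemma}

\begin{proof}
Let $l\le m$ attain the maximum in $a\mc\gamma(m)$. The definitions of
$V$, $\mu$ and $U$ give, in turn,
\begin{align*}
d(m)-V(m)&=a(l)+\gamma(m-l)\\
&\le a(l)+\lambda(n-l)-\mu(n-m)\\
&\le a(n)+U(n)-\mu(n-m).\qedhere
\end{align*}
\end{proof}

If $\mu=-\infty$, the lemma and the bounds drawn from it are trivial,
so no stability assumption is needed. When
$a\sim_{vd}\langle\lambda,h\rangle$ and
$\cS\sim_{id}\langle\gamma,j\rangle$, Lemma~\ref{lem:union} turns
\eqref{eq:key} into
\begin{equation}\label{eq:master}
P\{d(m)-a(n)+\mu(n-m)>x\}\le j\otimes h(x)
\end{equation}
for all fixed $m\le n$ and all real $x$.

\begin{theorem}[Delay Bound]\label{th:delay}
If $a\sim_{vd}\langle\lambda,h\rangle$ and
$\cS\sim_{id}\langle\gamma,j\rangle$, then for all $n,x\ge0$,
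\[
P\{D(n)>x\}\le j\otimes h\big(x-\gamma\oslash\lambda(0)\big).
\]
\end{theorem}

\begin{proof}
Take $m=n$ in \eqref{eq:master} and use
$\mu(0)=-\gamma\oslash\lambda(0)$.
\end{proof}

For backlog, fix $x\ge0$. The threshold used in \cite{XJ} is
\[
H=\sup_{n\ge0}\inf\{k\ge0:\gamma(n-k)+x\le\lambda(n)\}.
\]
Any convention for $\gamma$ at negative arguments may be used. If $H$
is finite, then for each $r\ge0$ some $k\le H$ satisfies
$\gamma(H+r-k)+x\le\lambda(H+r)$. Since $\gamma(r)\le\gamma(H+r-k)$,
this gives $\mu(H)\ge x$.

The backlog at the arrival of packet $n$, counting only packets up to
$n$, is
\[
B_n=\min\{k\ge0:d(n-k)\le a(n)\}.
\]
We have $B_n\le n$. Also $\cB(t)\le B_{\cA(t)}$, because
$a(\cA(t))\le t$.

\begin{theorem}[Backlog Bound]\label{th:backlog}
If $a\sim_{vd}\langle\lambda,h\rangle$ and
$\cS\sim_{id}\langle\gamma,j\rangle$, then for every fixed $n$,
\begin{equation}\label{eq:b1}
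P\{B_n>H\}\le j\otimes h(x),
\end{equation}
and
\begin{multline}\label{eq:b2}
P\{\cB(t)>H\text{ for some $t$ with }\cA(t)\le n\}\\
\le n\cdot(j\otimes h)(x).
\end{multline}
If $a\sim_{md}\langle\lambda,h\rangle$ and
$\cS\sim_{cs}\langle\gamma,j\rangle$, then
\begin{equation}\label{eq:b3}
P\{\cB(t)>H\text{ for some }t\}\le j\otimes h(x).
\end{equation}
\end{theorem}

\begin{proof}
If $B_n>H$, then $n>H$ and $d(n-H)>a(n)$. As $\mu(H)\ge x$,
\eqref{eq:key} gives $V(n-H)+U(n)>x$. Lemma~\ref{lem:union} yields
\eqref{eq:b1}, and summing over packets $1,\dots,n$ yields
\eqref{eq:b2}. The same implication shows that $\bar B_n>H$ forces
$\bar V(n)+\bar U(n)>x$. Apply Lemma~\ref{lem:union} and let
$n\to\infty$ to obtain \eqref{eq:b3}.
\end{proof}

\subsection{Output Characterization}

\begin{theorem}[Output Characterization]\label{th:output}
If $a\sim_{vd}\langle\lambda,h\rangle$ and
$\cS\sim_{id}\langle\gamma,j\rangle$, then
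$d\sim_{it}\langle\lambda\md\gamma,\,j\otimes h\rangle$.
\end{theorem}

\begin{proof}
In \eqref{eq:master}, replacing $a(n)$ by $d(n)\ge a(n)$ can only
shrink the event.
\end{proof}

The function $\mu$ is nondecreasing but may be negative. Since
$d(n)\ge d(m)$, replacing it by $\max\{\mu,0\}\in\cG$ leaves the i.a.t
event unchanged for $x\ge0$.

\subsection{Concatenation Property}

The classical deterministic substitution \cite{Chang,LT} applies
without change.

\begin{theorem}[Concatenation Property]\label{th:concat}
If a flow crosses systems $\cS^k\sim_{cs}\langle\gamma^k,j^k\rangle$,
$k=1,\dots,N$, in this order, then the tandem satisfies
$\cS\sim_{cs}\langle\gamma,j\rangle$ with
\[
\gamma=\gamma^1\mc\cdots\mc\gamma^N,\qquad
j=j^1\otimes\cdots\otimes j^N.
\]
\end{theorem}

\begin{proof}
Let $d^0=a$, and let $d^k$ and $V^k$ be the output and error of
$\cS^k$. On the index set $\{0,\dots,n\}$,
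\[
d^k\le d^{k-1}\mc\gamma^k+\bar V^k(n).
\]
A convolution evaluated on this set involves no index outside it, so
each inequality can be substituted into the next. This gives
$\bar V(n)\le\sum_k\bar V^k(n)$, and Lemma~\ref{lem:union} applies.
\end{proof}

\subsection{Superposition Property}

Let flows $a_1,\dots,a_N$ have unbounded curves $\lambda_i\in\cG$ and
errors $U_i$, and let $a$ be their aggregate. As in \cite{XJ}, put
\begin{align*}
\alpha_i(t)&=\sup\{k:\lambda_i(k)\le t\},\qquad
\alpha=\textstyle\sum_i\alpha_i,\\
\lambda(k)&=\inf\{\tau\ge0:\alpha(\tau)\ge k\},\\
z_i(y)&=\sup_{\tau\ge0}\{\alpha_i(\tau+y)-\alpha_i(\tau)+1\},\\
z(x)&=\sup_{k\ge0}\{\lambda(k)-\lambda(k-x)\}.
\end{align*}
Here $\sup\emptyset=0$, and $\lambda(k)=0$ for $k\le0$. Unboundedness
serves only to make the $\alpha_i$ finite. Let $U$ be the error of $a$
with respect to $\lambda$, and let $\lambda_*(k)=\lambda(k-N+1)$.

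\begin{theorem}[Superposition Property]\label{th:super}
If $a_i\sim_{md}\langle\lambda_i,h_i\rangle$ with $\lambda_i$ unbounded
for all $i$, then
\begin{equation}\label{eq:s1}
a\sim_{md}\big\langle\lambda_*,\textstyle\sum_i h_i\big\rangle,
\end{equation}
and for all $n\ge0$ and $y_1,\dots,y_N\ge0$ with
$x=\sum_i z_i(y_i)$ finite,
\begin{equation}\label{eq:s2}
P\{\bar U(n)>z(x)\}\le\textstyle\sum_i h_i(y_i).
\end{equation}
If only $a_i\sim_{vd}\langle\lambda_i,h_i\rangle$ is assumed, both
probability bounds hold at packet $n$ after multiplication by $n+1$.
\end{theorem}

\begin{proof}
Suppose that $\bar U_i(n)\le y_i$ for all $i$. This fails with
probability at most $\sum_i h_i(y_i)$ in the m.s.d case, and at most
$n+1$ times as much in the v.s.d case.

Take $l\le m\le n$ and put $\tau=a(m)-a(l)$. Among the aggregate
packets $l,\dots,m$, those of flow $i$, if any, form a run $p,\dots,q$
of that flow with $q\le n$. Then
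\[
\lambda_i(q-p)\le a_i(q)-a_i(p)+y_i\le\tau+y_i,
\]
so the run has at most $\alpha_i(\tau+y_i)+1$ packets. Adding over the
flows,
\begin{equation}\label{eq:count}
m-l+1\le\textstyle\sum_i\big[\alpha_i(\tau+y_i)+1\big].
\end{equation}
If every $y_i$ equals $y$, this says $\alpha(\tau+y)\ge m-l-N+1$. Hence
$\tau+y\ge\lambda_*(m-l)$, which proves \eqref{eq:s1}. In general, the
right side of \eqref{eq:count} is at most $\alpha(\tau)+x$. Hence
$\tau\ge\lambda(m-l-x)\ge\lambda(m-l)-z(x)$, which proves
\eqref{eq:s2}.
\end{proof}

The bounding function printed in \cite[Theorem 8]{XJ} contains free
variables. The underlying conversions are restated in
\cite[Theorem 3]{XJX} using the inverses of $z_i$ and $z$, and
\eqref{eq:s2} is the resulting bound in parametric form. The form
\eqref{eq:s1} needs neither function.

\subsection{Leftover Service Characterization}

Two flows share a FIFO system, and flow $2$ has a deterministic arrival
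curve $\lambda_2$. Fix a packet $n$ of flow $1$, with departure time
$d_1(n)$, and let $\nu$ be its number in the aggregate. Put
\[
c=\sup\{q:\lambda_2(q)\le a_1(n)\},\qquad\gamma_1(k)=\gamma(k+c),
\]
where $\gamma(\infty)$ means $\lim\gamma$. As in the proof of
\cite[Theorem 9]{XJ}, the curve $\gamma_1$ is random, and $c$ keeps its
value for packet $n$ throughout the convolution below. The error $V$
refers to the aggregate.

\begin{theorem}[Leftover Service]\label{th:left}
In this setting, every sample path satisfies
\begin{equation}\label{eq:left}
d_1(n)-a_1\mc\gamma_1(n)\le V(\nu).
\end{equation}
Consequently, $P\{d_1(n)-a_1\mc\gamma_1(n)>x\}\le j(x)$ for $x\ge0$ if
either
\begin{enumerate}
\item $P\{V(r)>x\mid\nu=r\}\le j(x)$ for every $r$ with
$P\{\nu=r\}>0$, or
\item $\cS\sim_{cs}\langle\gamma,j\rangle$.
\end{enumerate}
\end{theorem}

\begin{proof}
Exactly $\nu-n$ packets of flow $2$ precede the chosen packet. Thus
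$\lambda_2(\nu-n)\le a_2(\nu-n)\le a_1(n)$, and $\nu-n\le c$.

Let $l$ attain the maximum in $a\mc\gamma(\nu)$, and let $k\le n$ be
the first packet of flow $1$ whose aggregate number is at least $l$.
Then $a(l)\le a_1(k)$. The packets $l,\dots,\nu$ comprise $n-k+1$
packets of flow $1$ and at most $c$ of flow $2$, so $\nu-l\le n-k+c$.
Therefore
\[
a\mc\gamma(\nu)\le a_1(k)+\gamma_1(n-k)\le a_1\mc\gamma_1(n).
\]
Since $d_1(n)=d(\nu)$, this is \eqref{eq:left}. In case 1, average over
$\nu$. In case 2, use $V(\nu)\le\lim_{r\to\infty}\bar V(r)$.
\end{proof}

Case 1 follows from the i.d guarantee when $\nu$ is not random. It also
holds if the server meets that guarantee for every fixed input and its
own randomness is independent of the input. If the hypothesis of
\cite[Theorem 9]{XJ} is understood in this stronger sense,
Theorem~\ref{th:left} proves its full conclusion.

\subsection{Discussion}

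The backlog proof in \cite{XJ} uses packet $\cA(t)$. The superposition
proof passes between packet numbers and times, and the leftover service
proof uses packet $\nu$. All these packet numbers are random. Example~1
shows that the resulting gaps cannot be closed.

\begin{theorem}[Counterexamples]\label{th:false}
Let $h$ be a strictly positive bounding function and let $L\ge2$ be an
integer. Each of the following exists.
\begin{enumerate}
\item A flow $a\sim_{vd}\langle\iota,h\rangle$, a system
$\cS\sim_{id}\langle\iota,0\rangle$ and a nonrandom time $t$ with
$\cB(t)=L-1$ surely.
\item Independent flows $a_1\sim_{vd}\langle\iota,h\rangle$ and
$a_2\sim_{vd}\langle\iota,0\rangle$, and a nonrandom $n$, such that the
aggregate has $a(n)=a(n-L)$ surely.
\item A FIFO system with $\cS\sim_{id}\langle0,h\rangle$ for the
aggregate of two flows, where flow $2$ has the deterministic arrival
curve $\iota$ and $d_1(L)-a_1(L)=L-1$ surely.
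\end{enumerate}
In particular, Theorems 5, 8 and 9 of \cite{XJ} are false as stated.
\end{theorem}

\begin{proof}
1) Use Example~1 with $t=T=ML$. The server $d=a\mc\iota$ has $V=0$.
Moreover, $\cA(t)=KL+L$ and $\cA^*(t)=KL+1$.

2) Let $a_1$ be the flow of Example~1 with $T=(2M-K)L$, and let
$a_2(n)=n$. The number of real packets arriving strictly before $T$ is
$KL+T-1=2ML-1$, and $L+1$ packets arrive at $T$. These have the
aggregate numbers $2ML,\dots,2ML+L$, whatever the value of $K$. Take
$n=2ML+L$.

3) Use $a$ and $d$ from part 1 as the aggregate input and output, and
take $\gamma=0$. Then $V=d-a$, so \eqref{eq:example} gives
$\cS\sim_{id}\langle0,h\rangle$. Assign packets $1,\dots,KL$ to flow
$2$, the burst to flow $1$, and later packets alternately to the two
flows. Successive values of $a_2$ differ by at least $1$. Packet $L$ of
flow $1$ is the last packet of the burst and has delay $L-1$.

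For the last assertion, take $h(x)=e^{-x}/4$. In part 1 we have $H=0$
at $x=0$, so \cite[Theorem 5]{XJ} asserts $P\{\cB(t)>0\}\le1/4$. In
part 3 we have $\gamma_1=0$, so \cite[Theorem 9]{XJ} asserts
$P\{d_1(L)-a_1(L)>0\}\le1/4$. Both probabilities equal $1$.

In part 2, the curve of \cite[Theorem 8]{XJ} is
$\lambda(k)=\lceil k/2\rceil$, so $U(n)\ge L/2$ surely. The printed
bounding function is at most $1/4$ for any nonnegative values of its
free variables. The version with inverses does not depend on $L$ and
tends to zero, so it fails for large $L$.
\end{proof}

Changing constants does not help, because $L$ is arbitrary while the
curves and bounding functions stay fixed. In part 1, no finite
threshold depending only on these data is exceeded with probability
less than one for all $L$. In part 2, any aggregate curve $\lambda'$
has error at least $\lambda'(L)$ surely. So no unbounded curve and
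nontrivial bounding function depending only on these data can describe
the aggregate.

The linear factors in Theorems~\ref{th:backlog} and~\ref{th:super} have
the right order. Keep $L=4$, let $M\to\infty$, and use the bounding
function $M^{-1}\mathbf 1_{\{x<L\}}$ from \eqref{eq:example}. In part 1,
the event in \eqref{eq:b2} is certain for $x=0$ and $n=4M$. In part 2,
take $y_1=y_2=0$ and $n=8M+4$. Then $\lambda_*(4)=2>0$ and
$\lambda(4)=2>z(2)=1$, so the events bounded in \eqref{eq:s1} and
\eqref{eq:s2} are certain. Without the linear factor, each bound equals
$1/M$. Hence no factor $o(n)$ suffices.

The running-maximum hypotheses that remove the factor are strong. Ciucu
and Schmitt \cite{CS} show that the space-domain analogue of the m.s.d
model is quasi-deterministic for stationary ergodic traffic. The bounds
\eqref{eq:master} and \eqref{eq:b1} do not need these hypotheses.

\section{Conclusion}\label{sec:conclusion}

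The delay, output and concatenation theorems of \cite{XJ} hold in full.
They follow from the inequality \eqref{eq:key}, one substitution and
the union bound, with no conversion between models. The same inequality
bounds the backlog at the arrival of a fixed packet.

The theorems on backlog at a fixed time, superposition and leftover
service fail as stated, because they involve a random packet number.
The first two have valid forms with a necessary linear factor or with
running-maximum hypotheses, where superposition assumes unbounded
curves. The third holds with a conditional or running-maximum service
guarantee. Each corrected form follows from \eqref{eq:key} or from a
single count of packets.

\begin{thebibliography}{13}

\bibitem{Jiang06}
Y.~Jiang, ``A basic stochastic network calculus,'' in \emph{Proc. ACM
SIGCOMM}, 2006, pp.~123--134.

\bibitem{JiangLiu}
Y.~Jiang and Y.~Liu, \emph{Stochastic Network Calculus}. Springer,
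2008.

\bibitem{XJ}
J.~Xie and Y.~Jiang, ``Stochastic service guarantee analysis based on
time-domain models,'' in \emph{Proc. MASCOTS}, 2009. Theorem numbers
refer to arXiv:0904.2018.

\bibitem{XJX}
J.~Xie, Y.~Jiang, and M.~Xie, ``A temporal approach to stochastic
network calculus,'' arXiv:1112.2822, 2011.

\bibitem{Chang}
C.-S. Chang, \emph{Performance Guarantees in Communication Networks}.
Springer, 2000.

\bibitem{Liebeherr}
J.~Liebeherr, ``Duality of the max-plus and min-plus network
calculus,'' \emph{Foundations and Trends in Networking}, vol.~11,
no.~3--4, pp.~139--282, 2017.

\bibitem{LT}
J.-Y. Le~Boudec and P.~Thiran, \emph{Network Calculus: A Theory of
Deterministic Queuing Systems for the Internet}. Springer, 2001.

\bibitem{BLP}
A.~Burchard, J.~Liebeherr, and S.~D. Patek, ``A min-plus calculus for
end-to-end statistical service guarantees,'' \emph{IEEE Trans.
Information Theory}, vol.~52, no.~9, 2006.

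\bibitem{Jiang18}
Y.~Jiang, ``A basic result on the superposition of arrival processes in
deterministic networks,'' in \emph{Proc. IEEE GLOBECOM}, 2018;
arXiv:1804.10973.

\bibitem{LB}
J.-Y. Le~Boudec, ``A theory of traffic regulators for deterministic
networks with application to interleaved regulators,'' \emph{IEEE/ACM
Trans. Networking}, vol.~26, no.~6, pp.~2721--2733, 2018.

\bibitem{Jiang26}
Y.~Jiang, ``On traffic characterization in time-sensitive networking
and deterministic networking,'' arXiv:2611.22744, 2026.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{CS}
F.~Ciucu and J.~Schmitt, ``Perspectives on network calculus: No free
lunch, but still good value,'' in \emph{Proc. ACM SIGCOMM}, 2012,
pp.~311--322.

\end{thebibliography}
\end{document}
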